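\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Flow}{\mathcal{F}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title{Mixing of the Metropolis-Adjusted Langevin Algorithm\\ via Gaussian Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
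Consider a density $e^{-f}$ on $\R^d$ with isoperimetric coefficient $\psi$, where $\nabla^2 f$ has operator norm at most $L$ and trace at most $\Upsilon$. A theorem of Chen and Gatmiry gives the Metropolis-adjusted Langevin algorithm (MALA) an $\epsilon$-mixing time with leading term $(L\Upsilon)^{1/2}\psi^{-2}\log(M/\epsilon)$ from an $M$-warm start. We give a short proof of this rate by conditioning on half of the proposal noise. We also show that the logarithmic factors in the printed statement are incorrect, even for strongly log-concave targets. For log-concave targets we recover that statement up to constants when $\log(M/\epsilon)=O(\log^2 K)$, where $K=16(L\Upsilon)^{1/2}/\psi^2$. This range cannot be enlarged, and beyond it we find the optimal correction. For arbitrary non-log-concave targets, which the original argument does not cover, we prove the theorem with at most one additional logarithmic factor.
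\end{abstract}

\section{Introduction}
This note asks how little is needed to prove the warm-start mixing bound for MALA. The $d^{1/2}$ rate is due to Chewi et al.~\cite{CLA21}, who compare the proposal with the Langevin diffusion. Wu, Schmidler and Chen~\cite{WSC22} sharpened it by a comparison with Hamiltonian dynamics. Chen and Gatmiry~\cite{CG23} replaced strong convexity by isoperimetry, and the dimension by the trace of the Hessian. They expand the leapfrog energy error and bound its moments term by term, using four auxiliary moment lemmas. More recently, Qin~\cite{Qin26} bounded the $L^k$ norm of the rejection probability by $CLh\sqrt{k(d+k)}$, for small step-size $h$ and without convexity. That proof uses Girsanov's theorem and the Lyons--Zheng decomposition, and the bound involves $d$ instead of the trace.

Our proof needs no energy error and no continuous-time process. It starts from an observation of Titsias and Papaspiliopoulos~\cite{TP18}: the MALA proposal splits into two Gaussian half-steps, and a Metropolis filter that keeps the intermediate point accepts no more often than MALA does. Given the intermediate point, the target becomes the strongly log-concave measure used by the proximal sampler~\cite{LST21a}. Fan, Yuan and Chen~\cite{FYC23} showed by concentration of measure that this measure is nearly Gaussian for $h$ up to about $1/(Ld^{1/2})$. We combine these ideas with the strategy of~\cite{CLA21} of comparing the proposal to a reversible kernel. The acceptance analysis then reduces to half a page, because the relevant log-density ratio has gradient $\nabla f(x)-\nabla f(y)$.

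Our statement differs from Theorem~1 of~\cite{CG23} in two ways. First, that theorem is false as printed when $M/\epsilon$ is very large. We give a counterexample and insert a factor $\theta$, which the counterexample shows to be necessary. Second, the proof in~\cite{CG23} uses $(\nabla^2f)^{1/2}$ and $(\nabla^2 f)^2\preceq L\nabla^2 f$, so it requires convexity. We cover indefinite Hessians under the trace bound alone, but there we lose a logarithmic factor that we do not know to be necessary.

\section{Preliminaries}
This section fixes the notation and the assumptions. We write $|\cdot|$ for the Euclidean norm. For a random vector $V$, let $\|V\|_k=(\E|V|^k)^{1/k}$ and $\sd(V)=\|V-\E V\|_2$. Markov's inequality gives $\Prob(|V|>e\|V\|_k)\le e^{-k}$. The letters $c,C$ denote positive universal constants.

\subsection{Markov chain basics}
Let $T$ be a Markov kernel that is reversible with respect to $\mu$. It is \emph{lazy} if it stays put with probability at least $\frac12$. A probability measure $\mu_0$ is \emph{$M$-warm} if $\mu_0\le M\mu$. The \emph{mixing time} and, for $0<s<\frac12$, the \emph{$s$-conductance} are
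\[
\tmix(\epsilon,\mu_0)=\inf\{n\ge0:\tv(\mu_0T^n,\mu)\le\epsilon\},\qquad
\Phi_s=\inf_{s<\mu(S)\le\frac12}\frac{\int_S T(x,S^c)\,\mu(dx)}{\mu(S)-s}.
\]

\subsection{MALA basics}
Let $\mu=e^{-f}$ be a probability density on $\R^d$. Write $g=\nabla f$ and $\eta=(2h)^{1/2}$, where $h$ is the step-size. From $x$, MALA draws a proposal from the density $q(x,\cdot)$ of $\Normal(x-hg(x),2h\Id)$ and applies the Metropolis filter. Its stationary flow out of a set $S$ is
\begin{equation}\label{eq:flow}
\Flow(S)=\int_S\int_{S^c}\min\{\mu(x)q(x,y),\,\mu(y)q(y,x)\}\,dy\,dx .
\end{equation}
Lazy MALA skips each step with probability $\frac12$, so its flow is $\Flow(S)/2$.

\paragraph{The intermediate point.} Let $\gamma$ be the density of $\Normal(0,h\Id)$. Then
\begin{equation}\label{eq:split}
q(x,y)=\int\gamma(z-x)\,\gamma(y-z+hg(x))\,dz .
\end{equation}
Accordingly, let $X\sim\mu$ and $Z=X+\sqrt h\,\xi$, where $\xi$ is an independent standard Gaussian vector. The law of $X$ given $Z=z$ is $\mu_z(x)\propto\mu(x)\gamma(z-x)$. The acceptance rate will be governed by
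\[
\sigma(z)=\eta\,\sd\big(g(X)\mid Z=z\big).
\]

\subsection{Assumptions on the target density}\label{sec:assumptions}
We make the following assumptions throughout.
\begin{itemize}
\item The function $f$ is twice differentiable, with $-L\Id\preceq\nabla^2f\preceq L\Id$ and $\trace\nabla^2f\le\Upsilon$ everywhere. Thus $L$ bounds the operator norm, as in the abstract and introduction of~\cite{CG23}.
\item Every measurable partition $(S_1,S_2,S_3)$ of $\R^d$ satisfies $\mu(S_3)\ge\psi\dist(S_1,S_2)\mu(S_1)\mu(S_2)$, where $\psi>0$.
\end{itemize}
Isoperimetry implies exponential tails~\cite{GM83}, which justifies the integrations by parts below. It also bounds the boundary measure of any set $A$ by $\mu^+(A)\ge\psi\mu(A)\mu(A^c)$. For a bounded smooth Lipschitz function $\phi$, the co-area inequality $\E|\nabla\phi(X)|\ge\int\mu^+(\{\phi>t\})\,dt$ \cite{BH97} therefore gives
\begin{equation}\label{eq:cheeger}
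\E|\nabla\phi(X)|\ge\frac\psi2\,\E|\phi(X)-\phi(X')|,
\end{equation}
where $X'$ is an independent copy of $X$. Finally,
\begin{equation}\label{eq:psi}
\psi^2\le4\min\{L,\Upsilon/d\}.
\end{equation}
Indeed, the density $\rho_i$ of the coordinate $X_i$ is at least $\psi/4$ at its median. On the other hand, $\sup\rho_i\le\frac12\int|\rho_i'|\le\frac12\|\partial_if(X)\|_2=\frac12(\E\,\partial_i^2f(X))^{1/2}$. Hence $\psi^2\le4\,\E\,\partial_i^2f(X)$ for every $i$.

\section{Main results}\label{sec:main}
Given $M\ge1$ and $\epsilon\in(0,1)$, define
\[
K=\frac{16(L\Upsilon)^{1/2}}{\psi^2},\qquad
\ell=\log\frac{KM}{\epsilon},\qquad
\theta=\max\Big\{1,\frac{\sqrt\ell}{\log K}\Big\},\qquad
J=\log\Big(e+\frac\Upsilon L\Big).
\]
By Eq.~\eqref{eq:psi}, we have $K\ge4$, $L/\psi^2\le K^2$ and $J\le2\log K$. In particular $1\le\theta^2\le\ell$ and $\theta J\le2\ell$.

\begin{theorem}\label{thm:main}
There are universal constants $c_0,c_1>0$ with the following property. Let $\mu$ be as in Section~\ref{sec:assumptions}, and suppose that one of the following holds:
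\begin{itemize}
\item[\textup{(a)}] $h\le c_0/\max\{\theta(L\Upsilon)^{1/2},\,L\ell\}$, and $\trace\big((\nabla^2f)^2\big)\le L\Upsilon$ everywhere;
\item[\textup{(b)}] $h\le c_0/\max\{\theta J(L\Upsilon)^{1/2},\,\theta^2L\ell\}$.
\end{itemize}
Then lazy MALA with step-size $h$, started from any $M$-warm $\mu_0$, satisfies
\[
\tmix(\epsilon,\mu_0)\le\frac{c_1}{h\psi^2}\log\frac{2M}{\epsilon}.
\]
\end{theorem}

The Hessian condition in (a) is automatic for convex $f$. It also holds for nonconvex $f$ whenever $\Upsilon$ bounds the trace norm of the Hessian, for example when $\Upsilon=Ld$.

\paragraph{Comparison with the printed statement.} Theorem~1 of~\cite{CG23} asserts that, for suitable universal constants,
\begin{equation}\label{eq:printed}
\tmix\le\frac{c_1\Lambda}{\psi^2}\log\frac M\epsilon
\quad\text{for}\quad h=\frac{c_0}{\Lambda},\qquad
\Lambda=\max\{(L\Upsilon)^{1/2},L\ell_0\},\quad
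\ell_0=\log\frac{(L\Upsilon)^{1/4}M}{\psi\epsilon}.
\end{equation}
We have $L\ell\le C\Lambda$. Indeed, $\ell\le2\ell_0+3$, and if $\ell_0<1$ then Eq.~\eqref{eq:psi} forces $L\le C\Upsilon$. We may also assume $M/\epsilon\ge2$, since otherwise $\tv(\mu_0,\mu)\le1-1/M<\epsilon$. So part (a) gives~\eqref{eq:printed} with $\theta\Lambda$ in place of $\Lambda$, and part (b) gives it with at worst $\ell\Lambda$.

The factor $\theta$ is bounded when $\log(M/\epsilon)=O(\log^2K)$. This includes every $M/\epsilon$ polynomial in $d$, because $K\ge4\sqrt d$ when $\Upsilon\le Ld$. In this range, (a) is the printed statement up to constants, and (b) loses only the factor $J$. Outside this range the printed statement fails.

\begin{proposition}\label{prop:lower}
There is a universal $h_0>0$ such that the following holds for $h\le h_0$ and $4\le M\le4e^{d/4}$. For the target $\mu\propto\exp\big(-\frac12|x|^2+h\sum_i\cos(x_i/\eta)\big)$, there is an $M$-warm $\mu_0$ from which lazy MALA with step-size $h$ has
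\[
\tmix(\tfrac14,\mu_0)\ge\frac12\exp\Big(\frac h{25}\sqrt{d\log(M/4)}\Big).
\]
\end{proposition}

This target has $\frac12\Id\preceq\nabla^2f\preceq\frac32\Id$, with $L=\frac32$ and $\Upsilon=\frac32d$ for every $h$. Strong log-concavity gives $\psi\ge c$~\cite{CV14}. Fix any $c_0$ in~\eqref{eq:printed}, and take $\epsilon=\frac14$ and $\log(M/4)=(\frac{75}{2c_0}\log d)^2$. For large $d$, the prescribed step-size is $h=2c_0/(3\sqrt d)$ and the claimed mixing time is $O(\sqrt d\log^2d)$. Proposition~\ref{prop:lower} shows that the mixing time is at least $d/2$. The error in~\cite{CG23} is in the proof of their Lemma~3, where a factor of the order of the moment, produced by integration by parts, is dropped when H\"older's inequality is applied.

More generally, let $\log^2d\le\log M\le\sqrt d$ and $h=B/(\theta(L\Upsilon)^{1/2})$. For large $d$ the proposition gives $\tmix\ge\frac12d^{cB}$, which contradicts the conclusion of Theorem~\ref{thm:main} once $B$ is a large constant. So $\theta$ in (a) cannot be replaced by a factor of smaller order.

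\paragraph{Proof outline.} As in~\cite{CLA21,WSC22,CG23}, we pass from mixing to $s$-conductance by a classical result.

\begin{lemma}[Lov\'asz and Simonovits~\cite{LS93}]\label{lem:LS}
For a lazy reversible kernel $T$, an $M$-warm $\mu_0$ and $0<s<\frac12$,
\[
\tv(\mu_0T^n,\mu)\le Ms+M(1-\Phi_s^2/2)^n .
\]
\end{lemma}

In the next three lemmas we assume $hL\le\frac12$. We fix a set $S$ with $\mu(S)\le\frac12$ and put $U=\mu_Z(S)$. If we could resample exactly from $\mu_Z$, the flow out of $S$ would be $\E[U(1-U)]$. The first lemma says how much of this flow MALA retains. It is proved in Section~\ref{sec:acceptance}.

\begin{lemma}\label{lem:accept}
For all real $k\ge2$ and $0<a\le1$,
\[
\Flow(S)\ge e^{-20(a\sqrt k+hLk)}\;\E\Big[\big(U(1-U)-2e^{-k}\big)_+\one\{\sigma(Z)\le a\}\Big].
\]
\end{lemma}

The other two lemmas bring in isoperimetry and the trace bound, respectively. They are proved in Section~\ref{sec:remaining}.

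\begin{lemma}\label{lem:iso}
Either $\Prob(\frac13\le U\le\frac23)\ge\eta\psi\mu(S)/12$, or $\E[U(1-U)]\ge\mu(S)/12$.
\end{lemma}

\begin{lemma}\label{lem:sigma}
\textup{(a)} If $\trace\big((\nabla^2f)^2\big)\le L\Upsilon$ everywhere, then $\sigma(z)\le2h(L\Upsilon)^{1/2}$ for all $z$.

\noindent\textup{(b)} In general, $\|\sigma(Z)\|_k\le C\big(hJ(L\Upsilon)^{1/2}+(hLk)^{1/2}\big)$ for all $k\ge2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $s=\epsilon/(2M)$, $a=1/(100\theta)$ and $\delta=\eta\psi s/48$. Take $c_0\le1/200$. In both cases of the theorem,
\[
hL\ell\le c_0,\qquad \eta\psi\le K^{-1/2},\qquad \log(48/s)\le4\ell .
\]
We first check that $\Prob(\sigma(Z)>a)\le\delta$. In case (a) this probability is zero by Lemma~\ref{lem:sigma}(a). In case (b), take $k=\log(1/\delta)$, so that $2\le k\le5\ell+\log\frac1{hL}$. Since $hL\le c_0/(\theta^2\ell)$ and $x\log(1/x)$ increases on $(0,1/e)$, we get $hLk\le c_0(7+\log\frac1{c_0})/\theta^2$. For small enough $c_0$, Lemma~\ref{lem:sigma}(b) then gives $e\|\sigma(Z)\|_k\le a$, and Markov's inequality applies.

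Now let $s<\mu(S)\le\frac12$, and consider the two alternatives of Lemma~\ref{lem:iso}.

In the first alternative, apply Lemma~\ref{lem:accept} with $k=3$. On the event $\frac13\le U\le\frac23$ we have $U(1-U)-2e^{-3}\ge\frac19$. Therefore
\[
\Flow(S)\ge\frac{e^{-1}}9\Big(\frac{\eta\psi\mu(S)}{12}-\delta\Big)\ge c\,\eta\psi\mu(S).
\]

In the second alternative, apply Lemma~\ref{lem:accept} with $k=\log(48/s)\le4\ell$. The definition of $\theta$ gives $20(a\sqrt k+hLk)\le\frac12\log K+1$. Therefore
\[
\Flow(S)\ge e^{-1}K^{-1/2}\Big(\frac{\mu(S)}{12}-\frac s{24}-\delta\Big)\ge c\,\eta\psi\mu(S).
\]

Thus $\Phi_s\ge c\eta\psi$. Lemma~\ref{lem:LS} with $n=\lceil2\Phi_s^{-2}\log(2M/\epsilon)\rceil$ completes the proof.
\end{proof}

\section{Acceptance rate control}\label{sec:acceptance}
Here we prove Lemma~\ref{lem:accept}. The argument uses only that $g$ is $L$-Lipschitz.

\subsection{Standard concentration results}
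Let $\nu$ be an $m$-strongly log-concave density. For any locally Lipschitz positive density $\rho$ with finite second moment, the transport and log-Sobolev inequalities~\cite{OV00,BGL14} state that
\begin{equation}\label{eq:LSI}
\frac m2\,\mathcal W_2(\rho,\nu)^2\le\KL(\rho\,\|\,\nu)\le\frac1{2m}\,\E_\rho\Big|\nabla\log\frac\rho\nu\Big|^2,
\end{equation}
where $\mathcal W_2$ is the Wasserstein distance. We also use the moment form of the log-Sobolev inequality, due to Aida and Stroock~\cite{AS94}. For a locally Lipschitz function $F$ and real $k\ge2$, with norms taken under $\nu$,
\begin{equation}\label{eq:moment}
\|F-\E F\|_k\le\sqrt{(k-1)/m}\;\|\nabla F\|_k .
\end{equation}
The case $k=2$ is the Poincar\'e inequality. The general case follows from it because the log-Sobolev inequality gives $\frac{d}{dk}\|F\|_k^2\le\|\nabla F\|_k^2/m$.

Gaussians with covariance $h\Id$ have $m=1/h$. Since $hL\le\frac12$, we may take $m=1/(2h)$ for $\mu_z$ and for $\mu_z\otimes\mu_z$.

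\subsection{Proof of Lemma~\ref{lem:accept}}
Define
\[
W_z(x,y)=\log\frac{\mu_z(y)}{\gamma(y-z+hg(x))},\qquad\text{so that}\qquad\nabla_yW_z(x,y)=g(x)-g(y).
\]
Eq.~\eqref{eq:split} can be rewritten as $\mu(x)q(x,y)=\E\big[\mu_Z(x)\mu_Z(y)e^{-W_Z(x,y)}\big]$. Insert this in Eq.~\eqref{eq:flow} and move the minimum inside the expectation. This gives
\begin{equation}\label{eq:peskun}
\Flow(S)\ge\E\Big[\one\{X\in S,\,Y\notin S\}\,e^{-\max\{W_Z(X,Y),\,W_Z(Y,X)\}}\Big],
\end{equation}
where, given $Z$, the points $X$ and $Y$ are independent with law $\mu_Z$.

Condition on $Z=z$, where $\sigma(z)\le a$. Write $W=W_z(X,Y)$ and $D=\sqrt h\,|g(X)-g(Y)|$. Then $\|D\|_2=\sigma(z)$, and $D$ is a $\sqrt{2h}\,L$-Lipschitz function of $(X,Y)$. By Eq.~\eqref{eq:moment},
\[
\|D\|_k\le a+2hL\sqrt k\qquad\text{for every }k\ge2 .
\]
The conditional mean $\E[W\mid X]$ is the KL divergence of $\mu_z$ from $\Normal(z-hg(X),h\Id)$. By Eq.~\eqref{eq:LSI}, it lies between $0$ and $\frac12\E[D^2\mid X]$. Eq.~\eqref{eq:moment} in the variable $Y$ gives $\|W-\E[W\mid X]\|_k\le\sqrt{2k}\,\|D\|_k$. Using $a\le1$ and $hL\le\frac12$, we obtain
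\[
\|W\|_k\le\tfrac12\|D\|_{2k}^2+\sqrt{2k}\,\|D\|_k
\le a^2+8h^2L^2k+a\sqrt{2k}+2\sqrt2\,hLk
\le7(a\sqrt k+hLk).
\]
Hence each of $W_z(X,Y)$ and $W_z(Y,X)$ exceeds $20(a\sqrt k+hLk)$ with probability at most $e^{-k}$. The event $\{X\in S,\,Y\notin S\}$ has conditional probability $U(1-U)$, so the lemma follows from Eq.~\eqref{eq:peskun}. \qed

\section{Proof of the remaining results in Section~\ref{sec:main}}\label{sec:remaining}
The first two proofs below complete Theorem~\ref{thm:main}(a). The third is needed only for part (b), and the last establishes the counterexample.

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $u(z)=\mu_z(S)$. Then $\nabla u(z)=h^{-1}\Cov(\one_S(X),X\mid Z=z)$. By the Poincar\'e inequality, $\mu_z$ has variance at most $2h$ in every direction, so $|\nabla u|\le1/\eta$.

Let $\chi(t)=\min\{1,(3t-1)_+\}$ and $\phi(x)=\E\,\chi(u(x+\sqrt h\,\xi))$. Since $\chi(t)\le\frac32t$ and $1-\chi(t)\le\frac32(1-t)$ on $[0,1]$,
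\[
\E|\phi(X)-\one_S(X)|\le\E|\chi(U)-\one_S(X)|=\E\big[U(1-\chi(U))+(1-U)\chi(U)\big]\le3\,\E[U(1-U)].
\]
Moreover, $\E|\one_S(X)-\one_S(X')|=2\mu(S)\mu(S^c)\ge\mu(S)$. The chain rule and Eq.~\eqref{eq:cheeger} now give
\[
\frac3\eta\,\Prob\big(\tfrac13\le U\le\tfrac23\big)\ge\E|\nabla\phi(X)|\ge\frac\psi2\big(\mu(S)-6\,\E[U(1-U)]\big).
\]
If $\E[U(1-U)]<\mu(S)/12$, the right side is at least $\psi\mu(S)/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sigma}\textup{(a)}]
Apply the Poincar\'e inequality for $\mu_z$ to each coordinate of $g$ and sum. This gives $\sigma(z)^2\le(2h)^2\,\E_{\mu_z}\trace\big((\nabla^2f)^2\big)\le4h^2L\Upsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sigma}\textup{(b)}]
Positive and negative eigenvalues may now cancel in the trace, so we use the trace bound through Gaussian smoothing. Write $P_tF(x)=\E F(x+\sqrt t\,\xi)$, and define
\[
G_t=f-P_tf+\frac{t\Upsilon}2,\qquad v_t(x)=\sd\big(g(x+\sqrt t\,\xi)\big),\qquad w_t=(P_t|g|^2)^{1/2}\ge v_t .
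\]

\emph{A doubling inequality.} Since $\partial_tP_tf=\frac12P_t(\trace\nabla^2f)\le\Upsilon/2$, we have $G_t\ge0$. The gradient $\nabla G_t=g-P_tg$ is $2L$-Lipschitz, so $0\le G_t\big(x-\frac{\nabla G_t(x)}{4L}\big)\le G_t(x)-\frac{3|\nabla G_t(x)|^2}{16L}$. Together with $G_{2t}=G_t+P_tG_t$, this gives
\[
P_t|g-P_tg|^2\le9L\,P_tG_t\le9L\,G_{2t}.
\]
Let $V=g(x+\sqrt t\,\xi+\sqrt t\,\xi')$, with $\xi,\xi'$ independent standard Gaussians. The variables $\E[V\mid\xi]-\E V$ and $\E[V\mid\xi']-\E V$ are projections of $V-\E V$ onto orthogonal subspaces of $L^2$. Hence $v_{2t}(x)^2\ge2\sd\big(P_tg(x+\sqrt t\,\xi)\big)^2$. By the triangle inequality for $\sd$,
\begin{equation}\label{eq:doubling}
v_t\le\frac{v_{2t}}{\sqrt2}+3\sqrt{LG_{2t}} .
\end{equation}

\emph{Moments under $\mu$.} For an integer $j\ge1$, the integration by parts used in Lemma~4 of~\cite{CG23} reads
\[
\E_\mu|g|^{2j}=\E_\mu\operatorname{div}\big(|g|^{2j-2}g\big)\le\big(\Upsilon+2(j-1)L\big)\,\E_\mu|g|^{2j-2}.
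\]
Summing the resulting binomial series gives $\E_\mu e^{|g|^2/(4L)}\le2^{\Upsilon/(2L)}$. For $\lambda\in\{0,\frac1{4L}\}$, Jensen's inequality and the invariance of Lebesgue measure under $P_t$ give
\[
\E_\mu e^{G_t+\lambda w_t^2}=e^{t\Upsilon/2}\int e^{P_t(\lambda|g|^2-f)}\le e^{t\Upsilon/2}\,\E_\mu e^{\lambda|g|^2}.
\]
If a random variable $N\ge0$ has $\E e^N\le e^b$, then $\Prob(N>b+r)\le e^{-r}$ for all $r\ge0$, and so $\|N\|_k\le b+k$. Consequently, for $t\le1/L$,
\begin{equation}\label{eq:Gw}
\|G_t(X)\|_k\le t\Upsilon+k,\qquad\|w_t(X)^2\|_k\le4(\Upsilon+Lk).
\end{equation}

\emph{Summing over scales.} Let $n\ge1$ be the largest integer with $2^nh\le1/L$. Iterating Eq.~\eqref{eq:doubling} from $t=2h$ yields
\[
v_{2h}\le2\sqrt{hL}\;w_{2^nh}+6\sum_{j=2}^n\sqrt{2^{-j}LG_{2^jh}} .
\]
We have $n\le2\log\frac1{hL}\le2J+2(h\Upsilon)^{-1/2}$. So Eq.~\eqref{eq:Gw} gives
\begin{equation}\label{eq:v}
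\|v_{2h}(X)\|_k\le C\big(n\sqrt{hL\Upsilon}+\sqrt{Lk}\big)\le C\big(J\sqrt{hL\Upsilon}+\sqrt{Lk}\big).
\end{equation}

\emph{Passing to $\mu_z$.} Eq.~\eqref{eq:LSI} gives $\mathcal W_2(\Normal(z,h\Id),\mu_z)\le2h\,w_h(z)$. Since $g$ is $L$-Lipschitz, it follows that $\sigma\le\eta R$, where $R=v_h+2hL\,w_h$. Both $v_h$ and $w_h$ are $L$-Lipschitz, so $R$ is $2L$-Lipschitz. By Jensen's inequality and the law of total variance, $P_hR\le v_{2h}+2hL\,w_{2h}$. Applying Eq.~\eqref{eq:moment} to the Gaussian law of $Z$ given $X$, we find
\[
\|R(Z)\|_k\le\|v_{2h}(X)\|_k+2hL\|w_{2h}(X)\|_k+2L\sqrt{hk}\le C\big(J\sqrt{hL\Upsilon}+\sqrt{Lk}\big),
\]
where the last step uses Eqs.~\eqref{eq:Gw} and~\eqref{eq:v}. Multiplying by $\eta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Cosine perturbations of a Gaussian were introduced as hard targets in~\cite{CLA21}; see also~\cite{LST21b,WSC22,Qin26}. What we need here is the dependence on $M$.

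First let $d=1$. Let $X\sim\mu$, let $Y\sim q(X,\cdot)$ be the unfiltered proposal, and put $\omega=X/\eta$. Then
\[
Y/\eta=(1-h)\omega-\tfrac h2\sin\omega+\xi .
\]
Write $\E_0$ for expectation when $X$ is standard Gaussian, so that $\E_0\cos(t\omega)=e^{-t^2/(4h)}$. The density of $\mu$ relative to this Gaussian is $1+h\cos\omega+O(h^2)$, uniformly in $\omega$. The product-to-sum formulas give $\E\cos(X/\eta)=\frac h2+O(h^2)$ and
\begin{align*}
\E\cos(Y/\eta)&=e^{-1/2}\,\E_0\Big[(1+h\cos\omega)\Big(\cos((1-h)\omega)+\tfrac h2\sin\omega\,\sin((1-h)\omega)\Big)\Big]+O(h^2)\\
&=\tfrac34e^{-1/2}h+O(h^2).
\end{align*}
Let $\zeta(t)=\cos(t/\eta)-\E\cos(X/\eta)$. Then $|\zeta|\le2$, $\E\zeta(X)=0$ and $\E\zeta(X)^2\le1$. Since $\frac12-\frac34e^{-1/2}>0.045$, we have $\E\zeta(Y)\le-h/25$ for small $h$.

In dimension $d$, both $\mu$ and $q$ are products. Put $\beta=\sqrt{\log(M/4)/d}\le\frac12$ and $\rho(x)=\prod_i(1+\beta\zeta(x_i))$. Then $\nu=\rho\mu$ is a probability measure, and $\E_\mu\rho^2\le e^{\beta^2d}=M/4$. The probability $\mathcal A(x)$ that a proposal from $x$ is accepted satisfies $\mu(x)\mathcal A(x)\le\int\mu(y)q(y,x)\,dy$. Multiplying by $\rho(x)$ and integrating gives
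\[
\E_\nu\mathcal A\le(1-\beta h/25)^d\le r,\qquad\text{where } r=e^{-\beta hd/25}.
\]
So the set $\{\mathcal A\le2r\}$ has $\nu$-measure at least $\frac12$. By the Cauchy--Schwarz inequality, its $\mu$-measure is at least $1/M$. Choose a subset $S$ with $\mu(S)=1/M\le\frac14$, and let $\mu_0=\mu(\cdot\mid S)$, which is $M$-warm. From a point of $S$, lazy MALA moves with probability at most $r$. Hence $\tv(\mu_0T^n,\mu)\ge1-nr-\frac14$, which exceeds $\frac14$ for $n<1/(2r)$.
\end{proof}

\end{document}
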